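# EXACT SEPARATION OF EIGENVALUES UNDER LIMITED INDEPENDENCE OF THE SAMPLES

Claude

*Autonomous unpublished manuscript*

> Let $B_n$ be the sample covariance matrix of $N$ vectors $T_n^{1/2}x_j\in\mathbb C^n$, where $n/N\to c>0$ and $T_n$ has bounded norm and a limiting spectral law not concentrated at zero. Each $x_j$ has i.i.d. standardized entries with more than four moments, but only every $k\sim\kappa\log n$ of the vectors are assumed independent. We show that, with probability tending to 1, the Bai–Silverstein eigenvalue count at a point of a spectral gap is wrong by at most $n^{1+o(1)}\rho^k$, for an explicit $\rho<1$. Gaussian examples show that the exponent is optimal above the bulk when $T_n$ is real and its limiting law is a point mass. Thus exact separation persists in probability, for all populations and gaps, if and only if $k/\log n\to\infty$. Further examples keep every gap empty while the count is wrong by a power of $n$.

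**1. Introduction.** This paper determines how much independence between observations is needed in the exact separation theorem of Bai and Silverstein (1999), cited below as BS (1999). Write $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$, with $X_n$ of size $n\times N$, and let $\lambda_i^A$ be the $i$th largest eigenvalue of $A$. We assume throughout:

(a) $n/N\to c\in(0,\infty)$.

(b) $T_n$ is nonrandom and nonnegative definite, $\|T_n\|$ is bounded, and the empirical distribution of its eigenvalues converges to a law $H\ne\delta_0$.

It is convenient to label the points of a spectral gap on the population side. For $s$ outside the support of $H$, put

$$\psi(s)=s+cs\int\frac{t}{s-t}\,dH(t),\qquad \rho(s)=\Big(c\int\frac{t^2}{(s-t)^2}\,dH(t)\Big)^{1/2},$$

so that $\psi'=1-\rho^2$. Call a real $s\neq0$ *admissible* if $\rho(s)<1$, $\psi(s)>0$, and some neighborhood of $s$ misses the spectrum of $T_n$ for all large $n$. By Silverstein and Choi (1995), the corresponding points $\psi(s)$ are those covered by assumption (f) of BS (1999). Let $i_n(s)$ be the number of eigenvalues of $T_n$ exceeding $s$ when $s>0$, and let $i_n(s)=N$ when $s<0$. The error in the count is

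$$\Delta_n(s)=\#\{i:\lambda_i^{B_n}>\psi(s)\}-i_n(s).$$

THEOREM 1.1 [Bai and Silverstein (1998, 1999)]. *Assume* (a) *and* (b). *Let the $X_n$ be corners of one array of i.i.d. standardized variables with finite fourth moment, and let $s$ be admissible. Then, almost surely for all large $n$, a fixed neighborhood of $\psi(s)$ contains no eigenvalue of $B_n$, and $\Delta_n(s)=0$.*

The first conclusion is the result of 1998, and the second is that of 1999. Later work gives local versions [Knowles and Yin (2017)], treats noncentral data [Bai, Hu, Silverstein and Zhou (2023)], and allows dependence within a column [Chafaï and Tikhomirov (2018) for the outer edges; Fan, Ma, Paquette and Wang (2026)]. All of it keeps the columns independent.

We call $X_n$ a *$k$-wise independent sample* if any $k$ of its columns form a matrix of i.i.d. entries. Their law is fixed and standardized, with a finite moment of some order greater than 4. The sample is *Gaussian* if this law is the real $N(0,1)$. No relation between different $n$ is assumed, so our statements are in probability.

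Each term of $\operatorname{tr}B_n^j$ involves at most $j$ columns, so the moment method tolerates limited independence. This familiar observation gives norm bounds when $k$ is logarithmic; see Alon and Nussboim (2008) and Nelson and Nguyen (2013). The general question of which properties survive $k$-wise independence, and its link with the moment problem, is studied by Benjamini, Gurel-Gurevich and Peled (2012). We know of no earlier sharp threshold for the edges or the gaps of $B_n$.

The source detection problem discussed in BS (1999) shows what is at stake. Suppose $T_n$ has $q$ eigenvalues $1+\theta$, where $\theta>0$ and $1\le q=o(n)$, and all its other eigenvalues are 1. For independent observations, $q$ can be read from the sample spectrum once $\theta>\sqrt c$ [see also Baik, Ben Arous and Péché (2005) and Baik and Silverstein (2006)]. One might hope that dependence strong enough to spoil the count would reveal itself through eigenvalues inside the gap. We shall see that it need not.

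For admissible $s>0$, define

$$\rho_*(s)=\sup_A\Big(\frac{c}{H(A)}\Big)^{1/2}\Big|\int_A\frac{t}{s-t}\,dH(t)\Big|,$$

where $A$ runs over the intervals, including single points, that lie on one side of $s$ and have $H(A)>0$. By Cauchy–Schwarz, $0<\rho_*\le\rho$. If $H$ is supported on $j$ points, then $\rho_*^2\ge\rho^2/j$. In particular, $\rho_*=\rho$ for a point mass.

THEOREM 1.2. *Assume* (a) *and* (b). *Let $k=k_n\geq1$ satisfy $k/\log n\to\kappa\in[0,\infty)$, and let $\varepsilon>0$.*

(i) *For any $k$-wise independent samples and any admissible $s$,*

$$\mathsf P\big(|\Delta_n(s)|\le n^{1+\kappa\log\rho(s)+\varepsilon}\big)\to1.$$

(ii) *Let $T_n$ be real, let $s>0$ be admissible, and suppose $1+\kappa\log\rho_*(s)>0$. There are Gaussian $k$-wise independent samples for which*

$$\mathsf P\big(|\Delta_n(s)|\ge n^{1+\kappa\log\rho_*(s)-\varepsilon}\big)\to1.$$

(iii) *Let $T_n$ be real. Let $t_1,t_2>0$ be eigenvalues of $T_n$ for all large $n$, with an admissible point between them, and let the multiplicity of $t_1$ be $(y+o(1))N$, $y>0$. Put $r=|t_2/t_1-1|/\sqrt y$. For any integers $1\le\ell_n\le n^{1-\kappa\log r-\varepsilon}$ there are Gaussian $k$-wise independent samples with the following property. For every admissible $s$, with probability tending to 1, a fixed neighborhood of $\psi(s)$ contains no eigenvalue of $B_n$, and yet*

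$$\Delta_n(s)=\operatorname{sgn}(t_2-t_1)\,\ell_n\quad\text{if $s$ lies between $t_1$ and $t_2$.}$$

Applying (i) at points on either side of $s$, we see that both conclusions of Theorem 1.1 hold with probability tending to 1 whenever

$$\rho(s)<e^{-1/\kappa}.\tag{1.1}$$

Over a bounded gap of $H$ in $(0,\infty)$, the infimum of $\rho^2$ is $c/c_0$, where $c_0$ is the splitting ratio in Lemma 1.4(a) of BS (1999). So if $T_n$ has no eigenvalues in that gap, multiplying the splitting sample size by slightly more than $n^{2/k}$ is enough to restore exact separation.

When $H$ is a point mass, $T_n$ is real and $s>0$, the exponents in (i) and (ii) agree, and the constant in (1.1) cannot be improved. It follows that $k/\log n\to\infty$ is necessary and sufficient for Theorem 1.1 to hold, in probability, for all populations and all $k$-wise independent samples. For general $H$, part (ii) shows that $k$ must be at least of order $\log n$, but we do not determine the best constant.

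Part (iii) shows that the conclusion of 1999 can fail while that of 1998 holds in every gap. In the detection problem, the threshold $\sqrt c$ becomes exactly

$$\theta=\sqrt c\,e^{1/\kappa}.$$

Above it, counting the eigenvalues beyond a suitable level gives $q$ with probability tending to 1, for every $k$-wise independent sample. Between $\sqrt c$ and it, the spectrum can split cleanly and display $q+1$ sources.

The examples come from the next result. It says that $k$-wise independent white noise can imitate, in operator norm, an independent sample from a spiked population.

THEOREM 1.3. *Let $p/N\to y\in(0,\infty)$, $k\geq 1$ and $k/\log N\to\kappa<\infty$. Let $\theta>-1$ satisfy $r=|\theta|/\sqrt y>1$, and let $1\le\ell\le N^{1-\kappa\log r-\varepsilon}$ for a fixed $\varepsilon>0$. Let $G$ be $p\times N$ with i.i.d. $N(0,1)$ entries, and let $V$ be an independent, uniformly distributed $p\times\ell$ matrix with orthonormal columns. Then $(G,V)$ can be coupled with a $p\times N$ Gaussian $k$-wise independent sample $X$ so that*

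$$N^{-1/2}\|X-(I+\theta VV^*)^{1/2}G\|\to0\quad\text{in probability.}$$

For $T_n=I$ and $\kappa>0$, this and Theorem 1.2(i) identify the supremum of the possible limits in probability of $\lambda_1^{B_n}$. In place of $(1+\sqrt c)^2$, it is

$$1+c+2\sqrt c\,\cosh(1/\kappa).$$

Section 2 proves the upper bound. In Section 3 we move $\ell$ eigenvalues out of the bulk and adjust the others so that the low order power sums are unchanged. Section 4 shows that small sets of columns are then almost Gaussian, and Section 5 makes their independence exact. Section 6 assembles the examples. Constants $C$ do not depend on $N$, estimates are asserted for large $N$, and $\|\cdot\|_F$ is the Frobenius norm.

**2. Proof of Theorem 1.2(i).** We need one result on sums of independent matrices. Let $l_\alpha$ be the creation operators on full Fock space. They satisfy $l_\alpha^*l_{\alpha'}=\delta_{\alpha\alpha'}$, and the $l_\alpha+l_\alpha^*$ form a free semicircular family.

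LEMMA 2.1 [Brailovskaya and van Handel (2024), Section 2.3]. *Let $W=W_0+\sum_{i\geq1} W_i$, where $W_0$ is a fixed $d\times d$ Hermitian matrix and the $W_i$ are independent, centered and Hermitian, with $\|W_i\|\le b$. Let $\sigma^2=\|\mathsf E(W-W_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $W$. Choose Hermitian $A_\alpha$ such that $\sum g_\alpha A_\alpha$, with $g_\alpha$ i.i.d. $N(0,1)$, has the same covariance as $W$. With probability at least $1-2de^{-t}$, the spectrum of $W$ lies within*

$$C\big((v\sigma)^{1/2}(\log d)^{3/4}+vt^{1/2}+b^{1/3}(\sigma t)^{2/3}+bt\big)$$

*of that of $W_0\otimes1+\sum A_\alpha\otimes(l_\alpha+l_\alpha^*)$. Here $C$ is universal.*

We first truncate. For some small $\beta>0$, a union bound shows that, with probability tending to 1, no entry of $X_n$ exceeds $N^{1/2-\beta}$ in modulus. Truncate each entry at this level, then center and rescale it. This preserves $k$-wise independence. The mean removed is $o(N^{-1/2})$ and the scale factor tends to 1. So, outside an event of vanishing probability, each singular value $\sigma$ of $N^{-1/2}T_n^{1/2}X_n$ changes by $o(1)(1+\sigma)$, uniformly.

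Put

$$D=T_n(sI-T_n)^{-1},\qquad x_n=s(1+N^{-1}\operatorname{tr}D),\qquad\rho_n^2=N^{-1}\operatorname{tr}D^2 .$$

Then $\|D\|\le C$, $x_n\to\psi(s)$ and $\rho_n\to\rho(s)>0$. Define $\widehat\Delta_n(s)$ like $\Delta_n(s)$, but with the truncated entries and the level $x_n$. For small $\eta>0$, the points $s\pm\eta$ are admissible and $i_n(s\pm\eta)=i_n(s)$. Since $\psi'>0$,

$$\widehat\Delta_n(s+\eta)\le\Delta_n(s)\le\widehat\Delta_n(s-\eta)$$

with probability tending to 1. By continuity of $\rho$ and Markov's inequality, it suffices to prove, for admissible $s$ and $1<R<\rho(s)^{-1/2}$, that

$$\mathsf E|\widehat\Delta_n(s)|\le CNR^{-2k}.\tag{2.1}$$

For the rest of this section $X_n$ is the truncated matrix.

Let $Y=N^{-1/2}|D|^{1/2}X_n$ and

$$Q_0=\begin{pmatrix}\operatorname{sgn}(sI-T_n)&0\\0&I_N\end{pmatrix},\quad Q_1=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\quad Q_2=\begin{pmatrix}|D|&0\\0&(N^{-1}\operatorname{tr}D)I_N\end{pmatrix}.$$

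Set

$$Q(w)=Q_0-wQ_1+w^2Q_2,\qquad \mathcal A=\begin{pmatrix}Q_0Q_1&-Q_0Q_2\\I&0\end{pmatrix}.$$

This is a pencil of Ihara–Bass type together with its companion matrix. For related uses, see Saade, Krzakala and Zdeborová (2014) and Benaych-Georges, Bordenave and Knowles (2020).

LEMMA 2.2. $|\widehat\Delta_n(s)|\le\|\mathcal A^k\|_F^2$.

PROOF. The upper left block of $Q(1)$ is $s|sI-T_n|^{-1}$, and its Schur complement is

$$s^{-1}\big(x_nI-N^{-1}X_n^*T_nX_n\big).$$

If $s>0$, it follows that $\widehat\Delta_n(s)$ is the number of negative eigenvalues of $Q(1)$ minus that of $Q(0)$. If $s<0$, the same holds with positive eigenvalues. The matrix $Q(w)$ is Hermitian for real $w$, and $Q(0)$ is invertible. By continuity of the ordered eigenvalues,

$$|\widehat\Delta_n(s)|\le\sum_{0<w\le1}\dim\ker Q(w).$$

If $Q(w)u=0$ with $u\ne0$, then $(u,wu)$ is an eigenvector of $\mathcal A$ with eigenvalue $1/w$. So the sum is at most the number of eigenvalues of $\mathcal A^k$ of modulus at least 1. Schur's inequality bounds this number by $\|\mathcal A^k\|_F^2$. □

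LEMMA 2.3. *If all columns of $X_n$ are independent, then $\|\mathcal A^k\|\le CR^{-k}$ with probability at least $1-\exp(-N^{\beta/5})$.*

PROOF. The operator that Lemma 2.1 associates with $Q_1$ is $L+L^*$, where $L=\sum A_\alpha\otimes l_\alpha$. For a fixed matrix $M$ we have $L^*ML=\mathcal S(M)$, where $\mathcal S(M)=\mathsf EQ_1MQ_1$. Direct computation gives $\mathcal S(Q_0)=Q_2$. Hence the operator associated with $Q(w)$ factors, as in Lehner (1999):

$$Q_0-w(L+L^*)+w^2Q_2=(I-wL^*Q_0)\,Q_0\,(I-wQ_0L).\tag{2.2}$$

The matrix $\mathcal S(I)$ has the form $\operatorname{diag}(a|D|,a'I)$. Any such matrix commutes with $Q_0$ and is mapped by $\mathcal S$ to $\operatorname{diag}(a'|D|,a\rho_n^2I)$. Therefore

$$\|(Q_0L)^j\|^2=\|\mathcal S^j(I)\|\le C\rho_n^{\,j}.$$

By Neumann series, the inverse of (2.2) is bounded uniformly in $N$ and in complex $|w|\le R$.

Apply Lemma 2.1 to $Q_1$ and to $\begin{pmatrix}0&Q(w)\\Q(w)^*&0\end{pmatrix}$, with one summand for each entry of $X_n$. Here $\sigma\le C$, $v\le CN^{-1/2}$ and $b\le CN^{-\beta}$, so for $t=N^{\beta/4}$ the error tends to 0. A sufficiently fine fixed net of values of $w$ now gives, with the stated probability,

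$$\|Q_1\|\le C,\qquad\sup_{|w|\le R}\|Q(w)^{-1}\|\le C.$$

The Schur complement of the lower right block of $I-w\mathcal A$ is $Q_0Q(w)$. So $(I-w\mathcal A)^{-1}$ is analytic and bounded by $C$ on $|w|\le R$. Cauchy's estimate for its $k$th Taylor coefficient proves the lemma. □

We always have $\|\mathcal A\|\le N^2$, and $k=O(\log N)$. So, for independent columns, Lemma 2.3 gives $\mathsf E\|\mathcal A^k\|_F^2\le CNR^{-2k}$.

Now $\|\mathcal A^k\|_F^2$ is a linear combination of traces of words in $Q_0,Q_1,Q_2$ with at most $2k$ factors $Q_1$. The lower right blocks of $Q_0$ and $Q_2$ are scalar, so each trace is a polynomial of degree at most $k$ in the entries of $X_nX_n^*$. It is therefore a sum of functions of at most $k$ columns each. Its expectation is the same for a $k$-wise independent sample as for an independent one, and Lemma 2.2 yields (2.1). □

**3. Displacement of eigenvalues.** In this section and the next we work under the assumptions of Theorem 1.3. Let $\tau_j$ be the Chebyshev polynomial defined by $\tau_j(\cos x)=\cos jx$.

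LEMMA 3.1. *For each $c_1>0$ there is a $C$ with the following property. Let at most $N$ points $u_i\in[-1,1]$ be given, with at least $c_1N/J^2$ of them in every subinterval of length $1/(2J^2)$. If $t\in\mathbb R^J$ has Euclidean norm $|t|\le N/(CJ^{14})$, there are real $u_i'$, depending measurably on the data, such that*

$$\sum_i\big(\tau_j(u_i')-\tau_j(u_i)\big)=t_j\quad(1\le j\le J),\qquad|u_i'-u_i|\le CJ^5|t|/N.$$

PROOF. Let $A=(\tau_j'(u_i))_{j,i}$. For a unit vector $a\in\mathbb R^J$, the polynomial $P=\sum a_j\tau_j$ has mean 0 and mean square $1/2$ under the arcsine law. Hence $\max_{[-1,1]}|P'|\ge1/3$. By Markov's inequality for derivatives, $|P'|\ge1/6$ on a subinterval of length $1/(2J^2)$. Thus $AA^*\ge c_1N/(36J^2)$. Since $|\tau_j'|\le J^2$ on $[-1,1]$, the right inverse $A^+=A^*(AA^*)^{-1}$ satisfies

$$\|A^+b\|_\infty\le CJ^{9/2}|b|/N.$$

With $u'=u+A^+b$, the equations take the form $b+\mathcal R(b)=t$, where $\mathcal R$ and its derivative vanish at 0. We have $|\tau_j''|\le CJ^4$ on $[-1-J^{-2},1+J^{-2}]$. So on the ball $|b|\le2|t|$ the derivative of $\mathcal R$ has norm at most $CJ^{27/2}|t|/N$. This is at most $1/2$ when the constant in the statement is large enough. Then $b\mapsto t-\mathcal R(b)$ is a contraction of the ball, and its fixed point gives $u'$. □

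Put

$$p_0=\min(p,N),\qquad\lambda_\pm=(1\pm\sqrt y)^2,\qquad\lambda_*=(1+\theta)(1+y/\theta)>0.$$

For small $\eta>0$ let $u(\lambda)=(\lambda-1-y)/(2\sqrt y-\eta)$. This maps $[\lambda_-+\eta,\lambda_+-\eta]$ onto $[-1,1]$. Write $u_*=u(\lambda_*)$, and define $r_\eta>1$ by $|u_*|=(r_\eta+r_\eta^{-1})/2$. Then $r_\eta\to r$ as $\eta\to0$, and $|\tau_j(u)|\le r_\eta^j$ for $|u|\le|u_*|$. Set

$$K=\lceil(\kappa+\eta)\log N\rceil,\qquad\Lambda=\lceil\log N\rceil,\qquad J=\Lambda^{17}.$$

We fix $\eta$ so small that, for some $\eta'>0$,

$$\ell\,r_\eta^K\le N^{1-\varepsilon/2},\qquad k\le(1-\eta')K.\tag{3.1}$$

Let $Z$ be $p\times N$ with i.i.d. $N(0,1)$ entries. Realize it as $O_1\Sigma O_2$, where $\Sigma$ holds the singular values and $O_1,O_2$ are Haar orthogonal matrices, all three independent. Let $u_i=u(\lambda_i^{ZZ^*/N})$ for $i\le p_0$. Let $\mathcal G$ be the event that all $|u_i|\le|u_*|$, and that the points $u_i\in[-1,1]$ with $i>\ell$ satisfy the density condition of Lemma 3.1.

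For small $c_1$ we have $\mathsf P(\mathcal G)\to1$. Indeed, the first requirement follows from Theorem 1.1. For the second, the expected spectral distribution is within $O(N^{-5/48})$, in Kolmogorov distance, of the Marčenko–Pastur law of ratio $p/N$ [Bai (1993)]. The density of that law is bounded below on $[\lambda_-+\eta,\lambda_+-\eta]$. Changing one column changes the number of eigenvalues in an interval by at most 2. The bounded differences inequality, applied to a partition of $[-1,1]$ into $8J^2$ equal intervals, gives the claim, since $\ell=o(N/J^2)$.

We now define $\widetilde Z$. Off $\mathcal G$, let $\widetilde Z=Z$. On $\mathcal G$, replace $u_1,\dots,u_\ell$ by $u_*$. Then move the points $u_i\in[-1,1]$, $i>\ell$, by Lemma 3.1 with

$$t_j=\sum_{i\le\ell}\big(\tau_j(u_i)-\tau_j(u_*)\big)\quad(j\le K),\qquad t_j=0\quad(K<j\le J).$$

By (3.1) this is allowed, and these points move by at most $N^{-\varepsilon/3}$. The resulting values $\tilde u_i$ correspond to nonnegative eigenvalues, and so to a matrix $\widetilde\Sigma$ of singular values. Let $\widetilde Z=O_1\widetilde\Sigma O_2$. By construction,

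$$\sum_i\tilde u_i^{\,j}=\sum_iu_i^j\qquad(j\le K).\tag{3.2}$$

Call a function or law on $\mathbb R^{p\times N}$ *bi-invariant* if it is unchanged by left and right multiplication by orthogonal matrices.

LEMMA 3.2. *Let $P$ be a bi-invariant polynomial of degree at most $d\le2J$. If $d\le2K$, then $P(\widetilde Z)=P(Z)$. In all cases,*

$$|P(\widetilde Z)|\le(CJ)^d\sup_{\|E\|_F\le1}|P(Z+E)|.$$

PROOF. As a function of the singular values, $P$ is symmetric and even in each variable. So $P(Z)=P^\circ(\pi_1,\dots,\pi_J)$, where $\pi_j=\sum_iu_i^j$ and $P^\circ$ has degree at most $d/2$ when $\pi_j$ is given weight $j$. The first claim follows from (3.2).

For the second we may assume that $\mathcal G$ holds. Let $\delta_j=\sum_i(\tilde u_i^{\,j}-u_i^j)$. This vanishes for $j\le K$. For $j>K\ge\eta\log N$ we have $|\delta_j|\le2N|u_*|^j\le C_1^j$, with a constant $C_1\geq1$. The polynomial

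$$\chi(z)=P^\circ(\pi_1+z\delta_1,\ \pi_2+z^2\delta_2,\ \dots,\ \pi_J+z^J\delta_J)$$

has degree at most $d/2$, and $\chi(1)=P(\widetilde Z)$.

Let $z$ be real with $|z|\le z_0=(4C_1J^2)^{-1}$. By Markov's inequality for derivatives, the coefficient of $u^j$ in each of $\tau_1,\dots,\tau_J$ has modulus at most $J^{2j}$. So the increments $z^j\delta_j$ of the power sums correspond to a vector $t$ in Lemma 3.1 with $|t|\le\sqrt J\,4^{-K}$. They can be produced by moving eigenvalues of $ZZ^*/N$, each at least $\eta$, by at most $CJ^64^{-K}/N$. This changes $Z$ by at most $CJ^64^{-K}\le1$ in Frobenius norm.

Hence $|\chi|$ is bounded on $[-z_0,z_0]$ by the supremum in the statement. By the extremal property of Chebyshev polynomials, $|\chi(1)|$ is at most $(2/z_0)^{d/2}$ times this bound. □

**4. The distribution of a few columns.** Let $\gamma$ and $\nu$ be the laws of $Z$ and $\widetilde Z$. Norms and inner products of functions refer to $\gamma$. For a set $S$ of column indices, $f_S$ denotes the conditional expectation of $f$ under $\gamma$ given those columns. Let $\mathcal H_d$ be the span of the Hermite monomials of total degree $d$, and let

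$$\mathcal U_\omega f(x)=\mathsf Ef\big(\omega x+\sqrt{1-\omega^2}\,Z\big).$$

This operator acts on $\mathcal H_d$ as multiplication by $\omega^d$. We use hypercontractivity in two forms [Janson (1997), Chapter 5]. For $a\ge2$, we have $\|\mathcal U_\omega f\|_a\le\|f\|_2$ if $a-1\le\omega^{-2}$, and $\|P\|_a\le a^{d/2}\|P\|_2$ for polynomials $P$ of degree $d$.

Define $\varphi_d\in\mathcal H_d$ by

$$\int P\,d\nu=\langle P,\varphi_d\rangle\qquad(P\in\mathcal H_d).$$

Then $\varphi_0=1$, and each $\varphi_d$ is bi-invariant. Let $h_d$ be the part of $\varphi_d$ made up of Hermite monomials that involve at most $k$ columns. Put $m=\Lambda^5$.

LEMMA 4.1. *For $|S|\le2k$,*

$$\sum_{d=1}^{2J}\|(\varphi_d)_S\|_m\le N^{-2},\qquad\sum_{d=1}^{2J}\|h_d\|_m\le N^{-2}.$$

PROOF. We have $\|\varphi_d\|_2^2=\mathsf E\varphi_d(\widetilde Z)$. So Lemma 3.2 gives $\varphi_d=0$ for $1\le d\le2K$. For the remaining $d$, Taylor's formula and the bound $\mathsf E\|\nabla^j\varphi_d(Z)\|_F^2\le d^j\|\varphi_d\|_2^2$ give

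$$\mathsf E\sup_{\|E\|_F\le1}|\varphi_d(Z+E)|\le e^{\sqrt d}\|\varphi_d\|_2.$$

By Lemma 3.2 again, $\|\varphi_d\|_2\le\Lambda^{18d}$.

Identify $\mathcal H_d$ with the symmetric tensors in $(\mathbb R^p\otimes\mathbb R^N)^{\otimes d}$. Conditioning on the columns in $S$ applies the coordinate projection onto $\mathbb R^S$ in each factor $\mathbb R^N$ [Janson (1997), Chapter 4]. By invariance, in computing $\|(\varphi_d)_S\|_2^2=\langle\varphi_d,(\varphi_d)_S\rangle$ we may replace this projection by a uniformly random projection $\Pi$ of rank $|S|$. With $O$ an $N\times N$ Haar orthogonal matrix,

$$\|\mathsf E\,\Pi^{\otimes d}\|_F^2=\mathsf E\Big(\sum_{i,j\le|S|}O_{ij}^2\Big)^d\le|S|^{2d}\,\mathsf EO_{11}^{2d}\le(d|S|^2/N)^d.$$

Consequently

$$\|(\varphi_d)_S\|_2^2\le(d|S|^2/N)^{d/2}\|\varphi_d\|_2^2\le(\Lambda^CN^{-1/2})^d.$$

For $d>2K$, (3.1) gives $k\le(1-\eta')d/2$, and so

$$\|h_d\|_2^2\le\sum_{|S|=k}\|(\varphi_d)_S\|_2^2\le(\Lambda^CN^{-\eta'/2})^d.$$

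Passing to the $L^m$ norm costs a factor $m^{d/2}$. Summing over $d>2K$, where $K\to\infty$, proves both bounds. □

Let $\omega=e^{-1/\Lambda}$, let $Z'$ be an independent copy of $Z$, and let $g$ be the density with respect to $\gamma$ of

$$Z^\omega=\omega\widetilde Z+\sqrt{1-\omega^2}\,Z'.$$

LEMMA 4.2. *For $|S|\le2k$,*

$$\Big\|g_S-\sum_{d\le J}\omega^d(\varphi_d)_S\Big\|_1\le e^{-m}.$$

PROOF. Let $F$ be the sign of the function inside the norm. It is a function of $x\in\mathbb R^{p\times|S|}$, invariant under left orthogonal multiplication. Write $\mathcal U_\omega F=P+R$, where $P$ collects the Hermite components of degree at most $J$. Both $P$ and $R$ are left invariant, and the norm to be estimated equals $\int R\,d\nu$.

Let $W(x)=\|x^*x-pI\|_F^2/p$. This is a polynomial of degree 4 with $\|W\|_2\le C\Lambda^2$. By polar decomposition,

$$\min_O\|Ox-x'\|_F^2\le\|(x^*x)^{1/2}-(x'^*x')^{1/2}\|_F^2\le2W(x)+2W(x').\tag{4.1}$$

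We have $R=\mathcal U_{\sqrt\omega}R_1$, where $\|R_1\|_2^2\le\omega^J=e^{-\Lambda^{16}}$. A Gaussian change of mean and Cauchy–Schwarz give the Harnack inequality [Wang (1997)]

$$R(x)^2\le\mathcal U_{\sqrt\omega}(R_1^2)(x')\,\exp\Big(\frac{\omega}{1-\omega}\|x-x'\|_F^2\Big).$$

Here $\omega/(1-\omega)\le\Lambda$. Using invariance and (4.1), we get

$$R(x)^2e^{-2\Lambda(W(x)+W(x'))}\le\mathcal U_{\sqrt\omega}(R_1^2)(x').$$

Integrating in $x'$ against $\gamma$ and applying Jensen's inequality yields

$$R(x)^2\le\exp\big(-\Lambda^{16}+2\Lambda W(x)+C\Lambda^3\big).$$

In particular, $|R|\le e^{-2m}$ wherever $W\le\Lambda^{14}$.

On polynomials of degree at most $2J$ in $x$, integration against $\nu$ is the inner product with $\Phi=\sum_{d\le2J}(\varphi_d)_S$. By Lemma 4.1, $\|\Phi\|_m\le2$. Therefore

$$\nu(W>\Lambda^{14})\le\Lambda^{-14m}\langle W^m,\Phi\rangle\le2\Lambda^{-14m}\|W\|_{2m}^m\le2(C\Lambda^{-2})^m\le e^{-4m}.$$

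Also, $a=2m/(m-1)$ satisfies $a-1\le\omega^{-2}$, so $\|P\|_a\le\|F\|_2\le1$. By Hölder's inequality, $\int P^2d\nu\le2$. Since $|R|\le1+|P|$, Cauchy–Schwarz bounds the contribution of $\{W>\Lambda^{14}\}$ to $\int|R|\,d\nu$ by $3e^{-2m}$. The total is at most $4e^{-2m}\le e^{-m}$. □

**5. From approximate to exact independence.** For binary variables, laws that are nearly $k$-wise independent were corrected by Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018). Our coordinates are whole columns, so we prove a version suited to them. It uses a one-sided bound on the marginals of order $2k$.

LEMMA 5.1. *Let $M=(N+1)^{2k}$ and $\delta\le M^{-6k-8}$. Suppose $f\ge0$ satisfies*

$$\|f_S-1\|_1\le\delta\quad(|S|\le k),\qquad\|(f_S-2)_+\|_1\le\delta\quad(|S|\le2k).$$

*Then there is an $\hat f\ge0$ with $\hat f_S=1$ for all $|S|\le k$ and $\|\hat f-f\|_1\le40/M$.*

PROOF. There are at most $M$ sets $S$ with $|S|\le2k$. Let $f'$ equal $f$ where $f_S\le4$ for all such $S$, and let it be 0 elsewhere. Then $f'_S\le4$ for $|S|\le2k$, and $\|f-f'\|_1\le2M\delta$. Hence $\|f_S'-1\|_1\le3M\delta$ for $|S|\le k$.

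Put $\xi=M^{-4}$. For $|S|\le k$, define events $E_S$, depending only on the columns $x_S$, by downward induction on $|S|$:

$$E_S=\{|f'_S-1|>\xi\}\ \cup\bigcup_{S'\supsetneq S,\ |S'|\le k}\{\gamma(E_{S'}\mid x_S)>\xi\}.$$

Markov's inequality and induction give

$$\gamma(E_S)\le3\delta(2M/\xi)^{k+1-|S|}\le3M^{-2}.$$

Let $E=\bigcup_SE_S$, and let $f''$ equal 1 on $E$ and $f'$ off $E$. Since $f'_S\le4$, we have $\|f''-f'\|_1\le5\sum_S\gamma(E_S)\le15/M$.

We claim that

$$\|f''_S-1\|_\infty\le5M\xi\qquad(|S|\le k).\tag{5.1}$$

If $x_S$ belongs to $E_{S_0}$ for some $S_0\subset S$, then $f''_S=1$. Otherwise $|f'_S-1|\le\xi$, and only the events $E_{S'}$ with $S'\not\subset S$ can occur. For such $S'$, the event $E_{S\cap S'}$ does not occur, so

$$\gamma(E_{S'}\mid x_S)=\gamma(E_{S'}\mid x_{S\cap S'})\le\xi.$$

It follows that

$$(f'1_{E_{S'}})_S=(f'_{S\cup S'}1_{E_{S'}})_S\le4\xi.$$

Summing over $S'$ gives $|f''_S-f'_S|\le4M\xi$, which proves (5.1).

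Let $e$ be the part of order at most $k$ in the Hoeffding decomposition of $f''-1$:

$$e=\sum_{|S|\le k}\ \sum_{S_0\subset S}(-1)^{|S\setminus S_0|}(f''_{S_0}-1).$$

Then $e_S=f''_S-1$ for $|S|\le k$. By (5.1), $\|e\|_\infty\le\zeta$, where $\zeta=5/M$. The function

$$\hat f=(f''-e+\zeta)/(1+\zeta)$$

is nonnegative and has the required marginals. Finally $\|\hat f-f''\|_1\le4\zeta$, and the three errors add up to at most $40/M$. □

**6. Proof of Theorems 1.3 and 1.2(ii), (iii).** We begin with Theorem 1.3. Let $h=\sum_{d=1}^J\omega^dh_d$ and

$$f=\frac{g+(N^{-1}-h)1_{\{|h|\le1/N\}}}{1+N^{-1}}\ \ge0.$$

Lemma 4.1 gives $\|h\|_m\le N^{-2}$, so deleting the indicator changes $f$ by at most $2N^{-m}$ in $L^1$. For $|S|\le k$ we have $h_S=\sum_{d=1}^J\omega^d(\varphi_d)_S$. Lemma 4.2 therefore gives $\|f_S-1\|_1\le2e^{-m}$. For $|S|\le2k$ we have $f_S\le g_S+2/N$, and the same two lemmas give $\|(f_S-2)_+\|_1\le2e^{-m}$.

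Since $m=\Lambda^5$ while $(6k+8)\log M=O(\Lambda^3)$, Lemma 5.1 applies. A matrix $X$ with density $\hat f$ is a Gaussian $k$-wise independent sample, and $\|\hat f-g\|_1=O(1/N)$. So $X$ can be coupled to equal $Z^\omega$ with probability tending to 1. As $\omega\to1$, this gives $N^{-1/2}\|X-\widetilde Z\|\to0$ in probability.

It remains to compare $\widetilde Z$ with $\widehat G=(I+\theta VV^*)^{1/2}G$. Apply Theorem 1.1 with ratio $y$ and $H=\delta_1$. Of the $p_0$ largest eigenvalues of $\widehat G\widehat G^*/N$, exactly $\ell$ tend to $\lambda_*$, and the others lie within $o(1)$ of $[\lambda_-,\lambda_+]$, in probability. The empirical distribution of the others converges to the normalized continuous part of the Marčenko–Pastur law, whose density is positive on $(\lambda_-,\lambda_+)$. They are therefore uniformly close to its quantiles.

The same description holds for $\widetilde Z\widetilde Z^*/N$ by construction. Thus the ordered singular values of $\widetilde Z$ and $\widehat G$ differ uniformly by $o(\sqrt N)$ in probability. Both laws are bi-invariant, so the two matrices can be realized with the same Haar factors $O_1,O_2$. Gluing the couplings proves Theorem 1.3. □

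Both remaining parts of Theorem 1.2 use one construction. Work in a real orthonormal eigenbasis of $T_n$, and select $p$ basis vectors, with $p/N\to y>0$. Take the corresponding rows of $X_n$ from Theorem 1.3, and fill the other rows with independent $N(0,1)$ variables. The result is a Gaussian $k$-wise independent sample.

Extend $V$ by zeros to an $n\times\ell$ matrix. By Weyl's inequality for singular values,

$$\max_i\big|\lambda_i^{B_n}-\lambda_i^{B_n'}\big|\to0\quad\text{in probability},\tag{6.1}$$

where, given $V$, the matrix $B_n'$ is the sample covariance matrix of $N$ independent centered Gaussian vectors with covariance

$$T_n'=T_n+\theta\,T_n^{1/2}VV^*T_n^{1/2}.$$

Since $\ell=o(n)$, the matrices $T_n'$ have the same limiting law $H$, and hence the same $\psi$ and $\rho$.

For (iii), select the eigenspace of $t_1$, and take $\theta=t_2/t_1-1$ and $\ell=\ell_n$. If $s$ is admissible and lies between $t_1$ and $t_2$, then

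$$r^{-2}=\frac{yt_1^2}{(t_2-t_1)^2}<\frac{yt_1^2}{(s-t_1)^2}\le\rho(s)^2<1,$$

so Theorem 1.3 applies. The spectrum of $T_n'$ is obtained from that of $T_n$ by changing $\ell_n$ eigenvalues from $t_1$ to $t_2$. Every point admissible for $T_n$ is therefore admissible for $T_n'$. Theorem 1.1 for $B_n'$, together with (6.1), gives (iii).

For (ii), we may assume $\varepsilon<1+\kappa\log\rho_*(s)$. Choose an interval $A$ that nearly attains the supremum defining $\rho_*(s)$, and put

$$y=cH(A),\qquad\mu(s')=\frac1{H(A)}\int_A\frac t{s'-t}\,dH(t).$$

Select $p\sim nH(A)$ eigenvectors of $T_n$ whose eigenvalues have limiting distribution $H(\,\cdot\mid A)$. If $A$ lies below $s$, then $\mu(s)>0$. If it lies above $s$, then $\mu(s)<-1$. In either case we can choose $\theta>-1$ with $\theta\mu(s)$ slightly larger than 1. Then $r=|\theta|/\sqrt y$ exceeds 1 and can be made as close to $1/\rho_*(s)$ as we wish. So Theorem 1.3 applies with

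$$\ell=\big\lceil n^{1+\kappa\log\rho_*(s)-\varepsilon}\big\rceil.$$

Fix $\eta>0$ so small that every $s'\in[s-\eta,s+\eta]$ is positive and admissible, with $\theta\mu(s')>1$. Let $D'=T_n(s'I-T_n)^{-1}$. For a fixed unit vector $a\in\mathbb R^\ell$, the vector $Va$ is uniform on the unit sphere of the selected subspace. By concentration on the sphere, the probability that $a^*V^*D'Va$ deviates from its mean by a fixed amount is exponentially small in $n$. A net of at most $9^\ell=e^{o(n)}$ vectors then gives

$$\|V^*D'V-\mu(s')I\|\to0\quad\text{in probability}.$$

Count the negative eigenvalues of

$$\begin{pmatrix}s'I-T_n&T_n^{1/2}V\\V^*T_n^{1/2}&\theta^{-1}I\end{pmatrix}$$

using each of its two Schur complements, $s'I-T_n'$ and $\theta^{-1}I-V^*D'V$. This shows that, with probability tending to 1, $T_n'$ has exactly $i_n(s)+\ell\operatorname{sgn}\theta$ eigenvalues above each of the points $s'=s\pm\eta$. In particular it has none strictly between them.

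Theorem 1.1 applies to every deterministic sequence of matrices $T_n'$ with this property, so we may use it conditionally on $V$. Together with (6.1), it gives $\Delta_n(s)=\ell\operatorname{sgn}\theta$ with probability tending to 1. This proves (ii). □
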